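# A short proof of the error bounds for quantized nonlinear filters

Claude

*Autonomous unpublished manuscript*

We give a short proof of the error bound of Pagès and Pham for the approximation of a discrete-time nonlinear filter by marginal quantization. The quantized filter is represented by random weights with values in $[0,1]$, and the error becomes a telescoping sum whose terms are bounded pointwise. The resulting $L^1$ estimate implies the original $L^p$ estimates for all $p\geqslant 1$, with coefficients no larger than those originally obtained for $p=2$. The same sum gives the bound for Markovian quantization under a weaker hypothesis.

*Keywords:* error bound; Markov chain; nonlinear filtering; vector quantization

## 1. Introduction

Let $(X_k)_{k\geqslant 0}$ be a Markov chain in $\mathbb R^d$ with initial law $\mu$ and transitions $P_k(x,\mathrm dx')$. It is observed through an $\mathbb R^q$-valued sequence $(Y_k)_{k\geqslant0}$, with $Y_0=0$, such that the pair $(X_k,Y_k)$ is Markov with transitions
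$$P_k(x,\mathrm dx')\,g_k(x,y,x',y')\,\mathrm dy'.$$
Fix $n\geqslant1$ and observed values $y=(y_1,\ldots,y_n)$. The filter $\Pi_{y,n}$ is the law of $X_n$ given $(Y_1,\ldots,Y_n)=y$.

Pagès and Pham (2005) approximate it by replacing each $X_k$ with a random vector $\hat X_k$ that takes values in a finite grid. Their main result (their Theorem 3.1) concerns *marginal* quantization, in which $\hat X_k$ is the grid point nearest to $X_k$. Under Lipschitz assumptions, it states that the approximate filter $\hat\Pi_{y,n}$ satisfies
$$|\Pi_{y,n}f-\hat\Pi_{y,n}f|\leqslant\frac{K_g^n}{\phi_n(y)\vee\hat\phi_n(y)}\sum_{k=0}^nB_k^n(f,y,p)\,\|X_k-\hat X_k\|_p,\qquad p\geqslant1,\tag{1.1}$$
with explicit constants that are recalled below. They also prove a companion bound for *Markovian* quantization, and deduce the convergence of both schemes.

The difficulty in (1.1) is that $(\hat X_k)$ need not be a Markov chain, although the algorithm treats it as one. The original proof introduces an exact and a quantized backward recursion, and estimates the $L^p$ distance between their solutions at every time. Each step passes from conditioning on $X_k$ to conditioning on $\hat X_k$ through a chain of triangle and contraction inequalities. This costs a factor 2, which a separate projection argument removes when $p=2$. The Markovian bound has a different proof, which compares trajectories and likelihood products.

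The later treatments of (1.1) known to us keep the two backward recursions. Sagna (2010) carries the original argument over to barrier options. Pagès and Sagna (2018a) refine the quadratic case with a Pythagoras identity for quantized conditional expectations; they obtain a sum-of-squares bound and allow locally Lipschitz densities, two extensions that we do not consider. In a different direction, Kalogerias and Petropulu (2016) prove convergence of both schemes on uniform grids, for compactly supported signals in conditionally Gaussian noise.

Our starting point is that the left-hand side of (1.1) is a difference of two numbers, so no $L^p$ comparison of random variables is needed. We use the following observation instead. Let $V$ be a random variable with values in $[0,1]$, and put $W=\mathbb E[V\mid\hat X]$. For every bounded Lipschitz function $u$,
$$\big|\mathbb E[(V-W)u(X)]\big|=\big|\mathbb E[(V-W)(u(X)-u(\hat X))]\big|\leqslant[u]_{\rm Lip}\|X-\hat X\|_1,\tag{1.2}$$
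because $|V-W|\leqslant1$. Treating $(\hat X_k)$ as a Markov chain amounts to replacing, at each time, a likelihood weight $V$ by its conditional mean $W$, and (1.2) gives the cost of doing so. The quantized backward recursion, the $L^p$ inequalities and the special case $p=2$ all disappear.

The other ingredients are known, and are proved again here. The propagation of Lipschitz constants in (3.7) is a two-variable form of Lemma 3.2 of Pagès and Pham (2005). Telescoping into one-step errors and the centring identity (3.11) are standard in the study of particle approximations (Del Moral 2004). For Markovian quantization without observations, a bound on the weak error by a sum of one-step terms appears in Pagès and Sagna (2018b).

Section 2 recalls the formula for the filter. Section 3 contains the complete proof of (1.1), in a stronger form. Section 4 treats Markovian quantization, and Section 5 derives the convergence of both schemes.

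As for notation, $\|f\|_\infty$ and $[f]_{\rm Lip}$ are the supremum norm and the Lipschitz constant of $f$. For a function $h$ on $\mathbb R^d\times\mathbb R^d$, we write $[h]_1$ and $[h]_2$ for its Lipschitz constants in the first and second variables, each uniform in the other variable. We put $\nu f=\int f\,\mathrm d\nu$. Empty sums are zero, $0^0=1$ and $0\cdot\infty=0$.

## 2. The exact filter: preliminaries

The densities $g_k$ are assumed bounded throughout. Put $K_g=\max_{1\leqslant k\leqslant n}\|g_k\|_\infty$ and $y_0=0$, and rescale the likelihoods by setting
$$\gamma_k(x,x')=K_g^{-1}g_k(x,y_{k-1},x',y_k)\in[0,1].$$
Define kernels $H_k$ and finite measures $\pi_k$ by
$$H_kf(x)=\int\gamma_k(x,z)f(z)\,P_k(x,\mathrm dz),\qquad\pi_0=\mu,\qquad\pi_kf=\pi_{k-1}(H_kf).\tag{2.1}$$
By the Markov property, $\pi_nf=\mathbb E\big[f(X_n)\prod_{k=1}^n\gamma_k(X_{k-1},X_k)\big]$. The density of the observations at $y$ is therefore $\phi_n(y)=K_g^n\,\pi_n\mathbf 1$. We suppose that it is positive, so that the filter is defined. Bayes' rule, known in this context as the formula of Kallianpur and Striebel (1968), gives
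$$\Pi_{y,n}f=\frac{\pi_nf}{\pi_n\mathbf 1}.$$

## 3. Approximation by marginal quantization

### 3.1. Method

For $0\leqslant k\leqslant n$, let $\Gamma_k\subset\mathbb R^d$ be a finite grid, and let $\mathrm{Proj}_{\Gamma_k}$ be a Borel nearest-neighbour projection onto it. Set
$$\hat X_k=\mathrm{Proj}_{\Gamma_k}(X_k),\qquad\Delta_k=X_k-\hat X_k.$$
The algorithm runs (2.1) with the one-step transition probabilities of $(\hat X_k)$. Thus $\hat\pi_0$ is the law of $\hat X_0$, and
$$\hat H_kf(\xi)=\mathbb E\big[\gamma_k(\hat X_{k-1},\hat X_k)f(\hat X_k)\,\big|\,\hat X_{k-1}=\xi\big],\qquad\hat\pi_kf=\hat\pi_{k-1}(\hat H_kf).\tag{3.1}$$
At grid points $\xi$ of probability zero, the value of $\hat H_kf$ is immaterial. We put
$$\hat\phi_n(y)=K_g^n\,\hat\pi_n\mathbf 1,\qquad\hat\Pi_{y,n}f=\frac{\hat\pi_nf}{\hat\pi_n\mathbf 1}.\tag{3.2}$$
Whenever $\hat\Pi_{y,n}$ appears, it is understood that $\hat\phi_n(y)>0$.

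### 3.2. Error analysis

The assumptions are those of Pagès and Pham (2005), written for the fixed observation $y$.

**(A1)** There is a constant $\lambda\geqslant0$ such that $[P_k\varphi]_{\rm Lip}\leqslant\lambda[\varphi]_{\rm Lip}$ for $1\leqslant k\leqslant n$ and every bounded Lipschitz function $\varphi$.

**(A2)** There are constants $a_k,b_k\geqslant0$ such that $[\gamma_k]_1\leqslant a_k$ and $[\gamma_k]_2\leqslant b_k$ for $1\leqslant k\leqslant n$.

In their notation, one takes
$$\lambda=[P]_{\rm Lip},\qquad a_k=K_g^{-1}[g_k^1]_{\rm Lip}(y_{k-1},y_k),\qquad b_k=K_g^{-1}[g_k^2]_{\rm Lip}(y_{k-1},y_k).$$
We also set $b_0=a_{n+1}=0$ and
$$\sigma_k=\sum_{j=k+1}^n\lambda^{j-k-1}(a_j+\lambda b_j),\qquad0\leqslant k\leqslant n.$$

**Theorem 3.1.** *Under* (A1) *and* (A2), *every bounded Lipschitz function $f$ satisfies*
$$|\Pi_{y,n}f-\hat\Pi_{y,n}f|\leqslant\frac{K_g^n}{\phi_n(y)\vee\hat\phi_n(y)}\sum_{k=0}^nC_k^n(f,y)\,\|\Delta_k\|_1,\tag{3.3}$$
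*where*
$$C_k^n(f,y)=\lambda^{n-k}[f]_{\rm Lip}+2\|f\|_\infty(b_k+\sigma_k).$$

**Remark 3.1.** The coefficients in (1.1), given by formula (3.9) of Pagès and Pham (2005), are
$$B_k^n(f,y,p)=\kappa_p\lambda^{n-k}[f]_{\rm Lip}+2\|f\|_\infty(a_{k+1}+b_k+\kappa_p\sigma_k),$$
with $\kappa_2=1$ and $\kappa_p=2$ for $p\neq2$. Since $C_k^n\leqslant B_k^n$ and $\|\Delta_k\|_1\leqslant\|\Delta_k\|_p$, Theorem 3.1 implies (1.1) for every $p\geqslant1$. It also shows that the factor $\kappa_p$ and the term $a_{k+1}$ can be dropped.

The proof uses the following weights. Put $V_0=W_0=1$ and, for $1\leqslant k\leqslant n$,
$$V_k=W_{k-1}\,\gamma_k(\hat X_{k-1},\hat X_k),\qquad W_k=\mathbb E[V_k\mid\hat X_k].\tag{3.4}$$
All of them take values in $[0,1]$, and $W_k$ is a function of $\hat X_k$.

**Lemma 3.1.** *For $0\leqslant k\leqslant n$ and every function $\varphi$ on $\Gamma_k$,*
$$\hat\pi_k\varphi=\mathbb E[V_k\varphi(\hat X_k)]=\mathbb E[W_k\varphi(\hat X_k)].\tag{3.5}$$

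**Proof.** The second equality follows from the definition of $W_k$. The first is clear for $k=0$. If (3.5) holds at time $k-1$, then (3.1) and the fact that $W_{k-1}$ is a function of $\hat X_{k-1}$ give
$$\hat\pi_k\varphi=\mathbb E\big[W_{k-1}\,\hat H_k\varphi(\hat X_{k-1})\big]=\mathbb E[V_k\varphi(\hat X_k)].\qquad\square$$

**Proof of Theorem 3.1.** *Step 1: test functions.* Put $M=\|f\|_\infty$, and define
$$h_n(\xi,x)=f(\xi),\qquad h_{k-1}(\xi,x)=\int\gamma_k(\xi,z)\,h_k(z,z)\,P_k(x,\mathrm dz),\quad1\leqslant k\leqslant n.\tag{3.6}$$
The first variable enters the likelihood, and the second drives the transition. Clearly $\|h_k\|_\infty\leqslant M$. On the diagonal, $h_0(x,x)=H_1\cdots H_nf(x)$, so $\pi_nf=\mathbb E\,h_0(X_0,X_0)$.

Let $\ell_k=[h_k]_1+[h_k]_2$. The integrand in (3.6) is $a_kM$-Lipschitz in $\xi$ and $(\ell_k+b_kM)$-Lipschitz in $z$. By (A1), $\ell_{k-1}\leqslant a_kM+\lambda(\ell_k+b_kM)$. Since $\ell_n=[f]_{\rm Lip}$, iteration gives
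$$\ell_k\leqslant\lambda^{n-k}[f]_{\rm Lip}+\sigma_kM.\tag{3.7}$$

*Step 2: the telescoping sum.* We join $\pi_nf$ to $\hat\pi_nf$ through the numbers
$$m_k=\mathbb E\big[W_k\,h_k(\hat X_k,X_k)\big],\qquad0\leqslant k\leqslant n.$$
At one end, $|\pi_nf-m_0|\leqslant\ell_0\|\Delta_0\|_1$. At the other, $m_n=\hat\pi_nf$ by (3.5).

Let $1\leqslant k\leqslant n$. Both $W_{k-1}$ and $\hat X_{k-1}$ are functions of $X_{k-1}$, so (3.6) gives
$$m_{k-1}=\mathbb E\big[W_{k-1}\,\gamma_k(\hat X_{k-1},X_k)\,h_k(X_k,X_k)\big].$$
Add and subtract $\mathbb E[V_kh_k(\hat X_k,X_k)]$, and note that $\mathbb E[(V_k-W_k)h_k(\hat X_k,\hat X_k)]=0$ by (3.5). We obtain the identity
$$\begin{aligned}m_{k-1}-m_k={}&\mathbb E\Big[W_{k-1}\big\{\gamma_k(\hat X_{k-1},X_k)h_k(X_k,X_k)-\gamma_k(\hat X_{k-1},\hat X_k)h_k(\hat X_k,X_k)\big\}\Big]\\&+\mathbb E\Big[(V_k-W_k)\big\{h_k(\hat X_k,X_k)-h_k(\hat X_k,\hat X_k)\big\}\Big].\end{aligned}\tag{3.8}$$
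In absolute value, the first expression in braces is at most $([h_k]_1+b_kM)|\Delta_k|$, the second is at most $[h_k]_2|\Delta_k|$, and the factors $W_{k-1}$ and $V_k-W_k$ are at most 1. Hence
$$|m_{k-1}-m_k|\leqslant(\ell_k+b_kM)\|\Delta_k\|_1.\tag{3.9}$$
Summing over $k$ and using (3.7), we get
$$|\pi_nf-\hat\pi_nf|\leqslant\sum_{k=0}^n\Big(\lambda^{n-k}[f]_{\rm Lip}+\|f\|_\infty(b_k+\sigma_k)\Big)\|\Delta_k\|_1.\tag{3.10}$$

*Step 3: normalization.* Since $\hat\pi_n(f-\hat\Pi_{y,n}f)=0=\pi_n(f-\Pi_{y,n}f)$,
$$\Pi_{y,n}f-\hat\Pi_{y,n}f=\frac{(\pi_n-\hat\pi_n)(f-\hat\Pi_{y,n}f)}{\pi_n\mathbf 1}=\frac{(\pi_n-\hat\pi_n)(f-\Pi_{y,n}f)}{\hat\pi_n\mathbf 1}.\tag{3.11}$$
Both centred functions have Lipschitz constant $[f]_{\rm Lip}$ and are bounded by $2\|f\|_\infty$. Applying (3.10) in the fraction with the larger denominator gives (3.3). $\square$

## 4. Approximation by Markovian quantization

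### 4.1. Method

Suppose now that $X_k=F_k(X_{k-1},\varepsilon_k)$, where the $F_k$ are measurable and $X_0,\varepsilon_1,\ldots,\varepsilon_n$ are independent. Then $P_k(x,\cdot)$ is the law of $F_k(x,\varepsilon_k)$. In the Markovian scheme, the dynamics restarts from the grid at each step:
$$Z_0=X_0,\qquad Z_k=F_k(\hat X_{k-1},\varepsilon_k),\qquad\hat X_k=\mathrm{Proj}_{\Gamma_k}(Z_k),\qquad\Delta_k=Z_k-\hat X_k.$$
The objects $\hat\pi_k$, $\hat\phi_n(y)$ and $\hat\Pi_{y,n}$ are defined by (3.1)–(3.2) for this new sequence $(\hat X_k)$.

### 4.2. Error analysis

**Theorem 4.1.** *Under* (A1) *and* (A2), *the bounds* (3.10) *and* (3.3) *also hold for the Markovian scheme, with the same coefficients.*

**Remark 4.1.** In place of (A1), Theorem 4.1 of Pagès and Pham (2005) assumes

**(A1′)** $\|F_k(x,\varepsilon_k)-F_k(x',\varepsilon_k)\|_1\leqslant[F]_{\rm Lip}|x-x'|$ for all $x,x'\in\mathbb R^d$ and $1\leqslant k\leqslant n$.

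This implies (A1) with $\lambda=[F]_{\rm Lip}$, and for that value $C_k^n(f,y)$ is exactly their coefficient $A_k^n(f,y)$. Their theorem therefore follows from Theorem 4.1.

**Proof of Theorem 4.1.** Lemma 3.1 uses only (3.1) and (3.4), so it remains valid. Keep the functions $h_k$ of Step 1, and now put
$$m_k=\mathbb E\big[W_kh_k(\hat X_k,\hat X_k)\big]=\mathbb E\big[V_kh_k(\hat X_k,\hat X_k)\big].$$
Again $|\pi_nf-m_0|\leqslant\ell_0\|\Delta_0\|_1$ and $m_n=\hat\pi_nf$. The law of $Z_k$ given $\hat X_{k-1}$ is $P_k(\hat X_{k-1},\cdot)$, so
$$m_{k-1}-m_k=\mathbb E\Big[W_{k-1}\big\{\gamma_k(\hat X_{k-1},Z_k)h_k(Z_k,Z_k)-\gamma_k(\hat X_{k-1},\hat X_k)h_k(\hat X_k,\hat X_k)\big\}\Big].$$
The integrand in (3.6) is $(\ell_k+b_kM)$-Lipschitz in $z$, which gives (3.9). Summation gives (3.10), and (3.11) gives (3.3). $\square$

## 5. Convergence of the two approximations

We finally recover the convergence result of Pagès and Pham (2005, Theorem 5.1). Let $p\geqslant1$, suppose that $X_0,\ldots,X_n\in L^p$, and set
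$$e_k=\inf_{1\leqslant|\Gamma|\leqslant N_k}\|\mathrm{dist}(X_k,\Gamma)\|_p.$$
Then $e_k\to0$ as $N_k\to\infty$. To see this, take for $\Gamma$ the first $N_k$ terms of a dense sequence and use dominated convergence.

We call the grids *optimal* if each $\Gamma_k$ minimizes $\|\Delta_k\|_p$ among grids of at most $N_k$ points, the earlier grids being fixed. For the Markovian scheme we assume (A1′) and take $p=1$, as in that paper.

**Theorem 5.1.** *Suppose that* (A1) *and* (A2) *hold and that the grids are optimal. In either scheme, $\hat\Pi_{y,n}$ is defined once $\min_kN_k$ is large enough. For every bounded Lipschitz function $f$,*
$$|\Pi_{y,n}f-\hat\Pi_{y,n}f|=O\big(\max_ke_k\big)\longrightarrow0\qquad\text{as }\min_kN_k\to\infty.$$

**Proof.** In the marginal scheme, $\|\Delta_k\|_1\leqslant e_k$. In the Markovian scheme, put $s_k=\|X_k-Z_k\|_1$, so that $s_0=0$. Then
$$\|\Delta_k\|_1\leqslant e_k+s_k,\qquad s_{k+1}\leqslant[F]_{\rm Lip}\big(s_k+\|\Delta_k\|_1\big).$$
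The first inequality holds because $\Gamma_k$ is optimal and $\mathrm{dist}(\cdot,\Gamma)$ is 1-Lipschitz. The second follows from (A1′), since $\varepsilon_{k+1}$ is independent of $(X_k,\hat X_k)$.

In both schemes, therefore, $\max_k\|\Delta_k\|_1\leqslant c\max_ke_k$ with $c$ independent of the grids. Taking $f=\mathbf 1$ in (3.10) shows that $\hat\phi_n(y)\to\phi_n(y)>0$, and the result follows from (3.3). $\square$

**Remark 5.1.** If $X_k\in L^{p+\eta}$ for some $\eta>0$, Zador's theorem gives $e_k=O(N_k^{-1/d})$ (Graf and Luschgy 2000). When this holds for every $k$, both schemes converge at the rate $(\min_kN_k)^{-1/d}$.
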